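# Weston-Watkins Hinge Loss and the Dimension of Convex Surrogates

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Weston-Watkins (WW) hinge loss for $k$ classes is not calibrated for the 0-1 loss. Wang and Scott showed that it still recovers the most probable label when that label has a majority, and under symmetric label noise. We ask how far the dimension of the loss can be reduced without losing such guarantees. We prove that every convex surrogate that is calibrated wherever the WW-hinge loss is has dimension at least $k-3$, against $k-1$ for the WW-hinge loss itself. We also determine the dimension needed to match it under massive label noise, that is, near the uniform distribution. The answer is exactly $\lceil\log_2 k\rceil$ for polyhedral surrogates and $(1+o(1))\log k/\log\log k$ for general convex surrogates. Finally, we show that the two conditions of Wang and Scott together need exactly two dimensions.

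## 1 Introduction

A multiclass classifier is usually trained by minimizing a convex surrogate of the 0-1 loss. If the surrogate is defined on $\mathbb R^d$, the learner must fit $d$ real-valued functions. With many classes, one would like $d$ to be much smaller than the number of classes $k$.

The hinge losses of Weston and Watkins (WW) [1] and of Crammer and Singer (CS) [2] both have $k-1$ degrees of freedom. Each identifies the most probable label on only a part of the probability simplex. For the CS-hinge loss, this part consists of the distributions with a majority label [3], and the same guarantee is available in far fewer dimensions [4]. Wang and Scott [5] proved that the region of the WW-hinge loss is strictly larger. They used this to explain the robustness to label noise reported by Doğan et al. [6].

We study whether the WW-hinge loss can be compressed as well. If all of its region is to be kept, at most two dimensions can be saved. If only the part near the uniform distribution is to be kept, fewer than logarithmically many dimensions suffice, and we find the optimal number to first order.

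### 1.1 Related work

Wang and Scott [5] showed that the WW-hinge loss embeds a discrete loss on ordered partitions, and derived two sufficient conditions for the argmax link to be correct. Finocchiaro et al. [7, Section 5.4] revisit this embedding and its calibration on a restricted set of distributions.

Ramaswamy and Agarwal [8] proved that calibration for the 0-1 loss on the whole simplex requires dimension $k-1$. Their method, refined by Finocchiaro et al. [9], finds a flat of codimension at most $d$ through one well-chosen distribution, along which the optimal prediction does not change. We use these flats too, but a single flat does not suffice for us. For the noise model of Section 4, every distribution lies on a hyperplane that creates no conflict between labels. Our lower bounds for general convex surrogates compare the flats through different points.

Surrogates of logarithmic dimension under low-noise assumptions were given by Ramaswamy et al. [4] and by Agarwal and Agarwal [10]. The work closest to ours is that of Nueve et al. [11], whose notion of calibration on a subset of the simplex we adopt. They analyze square losses built from polytope embeddings, placing $2^d$ or $d!$ labels in $\mathbb R^d$ under low-noise assumptions. Our lower bounds cover all convex surrogates, and our constructions work arbitrarily close to the uniform distribution.

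Our polyhedral lower bound ends with the volume argument of Danzer and Grünbaum [12] for antipodal sets. The idea that adaptive linear measurements can locate a dominant coordinate faster than fixed ones comes from sparse recovery, where Indyk et al. [13] give randomized schemes. Our scheme has to be deterministic and continuous. Its error budget is in the spirit of searching with lies [14].

### 1.2 Our contributions

The table gives the least dimension of a surrogate calibrated on each set of distributions.

| Set of distributions | Surrogates | Least dimension | Where |
|---|---|---|---|
| Whole region of the WW-hinge loss | convex or polyhedral | between $k-3$ and $k-1$ | Theorem 3.1 |
| Its part near the uniform distribution | polyhedral | $\lceil\log_2k\rceil$ | Theorem 4.1 |
| Its part near the uniform distribution | convex | $(1+o(1))\frac{\log k}{\log\log k}$ | Theorem 4.1 |
| Majority or symmetric label noise | convex | $2$ | Theorem 5.1 |

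We know of no earlier nontrivial lower bound for any of these sets.

### 1.3 Notations

Let $k\ge3$ and $[k]=\{1,\dots,k\}$. We write $\Delta$ for the probability simplex in $\mathbb R^k$, $\Delta^\circ$ for its relative interior, and $\pi$ for the uniform distribution. If $p\in\Delta$ has a unique largest entry, its index is the *mode* of $p$.

Let $Z=\{\delta\in\mathbb R^k:\sum_j\delta_j=0\}$ and $a_i=e_i-\pi\in Z$, where $e_i$ is the $i$-th basis vector. The Euclidean norm is $|\cdot|$, and $\mathbb S^r$ is the unit sphere of $\mathbb R^{r+1}$. Logarithms are natural unless a base is shown.

### 1.4 Background

A *convex surrogate of dimension* $d\ge1$ is a map $L:\mathbb R^d\to\mathbb R_+^k$ with convex components $L_j$. It is *polyhedral* if each $L_j$ is a maximum of finitely many affine functions. Its inner risk is $\underline L(p)=\inf_u\langle p,L(u)\rangle$.

**Definition 1.1.** Let $\mathcal P\subseteq\Delta$ consist of distributions that have a mode. The surrogate $L$ is *calibrated on* $\mathcal P$ if there is a link $\psi:\mathbb R^d\to[k]$ such that
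$$\inf_{u:\,\psi(u)\notin\arg\max p}\langle p,L(u)\rangle>\underline L(p)\qquad\text{for all }p\in\mathcal P.$$
The least dimension of such a convex surrogate is $\dim_{\rm cvx}(\mathcal P)$. For polyhedral surrogates it is $\dim_{\rm poly}(\mathcal P)$.

**Lemma 1.2.** *Suppose that for each $p\in\mathcal P$ the function $\langle p,L(\cdot)\rangle$ has a unique minimizer, and that $\psi$ returns the mode of $p$ on a ball around it. Then $L$ is calibrated on $\mathcal P$.*

*Proof.* By convexity, the risk outside the ball is at least its minimum on the bounding sphere. That minimum exceeds $\underline L(p)$. ∎

The WW-hinge loss is $L^{WW}_y(v)=\sum_{j\ne y}\max\{0,1-v_y+v_j\}$ for $v\in\mathbb R^k$. Following [5], its *consistency region* $\Omega$ is the set of $p$ that have a mode and satisfy $\arg\max v=\arg\max p$ for every minimizer $v$ of $\langle p,L^{WW}(\cdot)\rangle$. The majority condition and the symmetric label noise (SLN) condition define the sets
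$$\mathcal M=\{p\in\Delta:\max p>1/2\},\qquad \mathcal N=\{\pi+\tau a_i: i\in[k],\ 0<\tau<1\}.$$

An *ordered partition* $\mathbf S=(S_1,\dots,S_l)$ is a list of $l\ge2$ nonempty disjoint sets with union $[k]$. Put $c_j=|S_1\cup\dots\cup S_j|$. The ordered partition loss has risk
$$\langle p,\ell(\mathbf S)\rangle=c_1-1+\sum_{j=1}^{l-1}c_{j+1}\Pr_{Y\sim p}\{Y\notin S_1\cup\dots\cup S_j\}.\tag{1}$$
We call $\mathbf S$ *optimal* for $p$ if it minimizes (1).

**Theorem 1.3** (Wang and Scott [5, Theorems 3.1 and 5.2, Corollary 5.5]).

1. *If $\mathbf S$ is optimal for $p$, then the vector equal to $1-j$ on $S_j$, for each $j$, minimizes $\langle p,L^{WW}(\cdot)\rangle$.*
2. *If $\max p>1/k$ and $v$ minimizes $\langle p,L^{WW}(\cdot)\rangle$, then $\arg\max v\subseteq S_1$ for some optimal $\mathbf S$.*
3. $\mathcal M\cup\mathcal N\subseteq\Omega$.

## 2 The consistency region

We need two parts of $\Omega$ beyond $\mathcal M\cup\mathcal N$. The first allows noise that is not symmetric, provided every wrong label stays below chance level.

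**Definition 2.1.** Let $\mathcal D$ be the set of $p\in\Delta$ for which some $i$ satisfies $p_i>1/k>p_j$ for all $j\neq i$.

**Proposition 2.2.**

1. *We have $\mathcal N\subseteq\mathcal D\subseteq\Omega$, and $\mathcal D$ coincides with $\Omega$ in a neighborhood of $\pi$.*
2. *Suppose that $p_j>1/k$ for all $j\le k-1$, and that some $i$ satisfies $p_i>\frac1{k-1}>p_j$ for all $j\ne i$. Then $p\in\Omega$.*

*Proof.* For partitions of length two, (1) becomes
$$k-1-k\sum_{j\in S_1}(p_j-1/k).\tag{2}$$
Let $p$ have mode $i$, and either lie in $\mathcal D$ or be as in item 2. Let $\mathbf S$ be optimal, and suppose that $|S_1|\ge2$. Moving a label $j\in S_1\setminus\{i\}$ to $S_2$ changes the risk by $c_2p_j-1$. Hence $p_j\ge1/c_2$, which is impossible for $p\in\mathcal D$.

In item 2, the inequality forces $c_2=k$, and then $S_1=[k-1]$ by (2). Splitting $S_1$ into $\{i\}$ followed by $S_1\setminus\{i\}$ changes the risk by $1-(k-1)p_i<0$. This contradicts optimality.

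So $S_1=\{j\}$ for some $j$. If $j\neq i$, exchanging $i$ and $j$ lowers the first probability in (1) and raises none. Thus $S_1=\{i\}$, and $p\in\Omega$ by Theorem 1.3(2). The inclusion $\mathcal N\subseteq\mathcal D$ is immediate.

At $p=\pi$, the risk (1) equals $k-1+\sum_{j=1}^{l-1}c_j(1-c_{j+1}/k)$. This is minimal exactly when $l=2$, so near $\pi$ every optimal partition has length two. For $p\neq\pi$ near $\pi$, (2) shows that $S_1=\{j:p_j\ge1/k\}$ gives an optimal partition. If $p\in\Omega$, this set is a singleton by Theorem 1.3(1), and so $p\in\mathcal D$. ∎

## 3 Main results

**Theorem 3.1.** *For every $k\ge3$,*
$$k-3\le\dim_{\rm cvx}(\Omega)\le\dim_{\rm poly}(\Omega)\le k-1.$$

The lower bound allows any link. It assumes neither smoothness, nor symmetry, nor the existence of minimizers. We first collect the tools that all our lower bounds share.

### 3.1 Inner risk functions

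Let $L$ be a convex surrogate of dimension $d$, and put $f=-\underline L$. This function is finite and convex on $\Delta$, hence continuous on $\Delta^\circ$. Item 1 below is a version of the flat lemma of [8, 9].

**Lemma 3.2.**

1. *For each $p\in\Delta^\circ$, there is a subspace $K\subseteq Z$ of codimension at most $d$ such that $f$ is affine on $(p+K)\cap\Delta^\circ$.*
2. *If $L$ is calibrated on $\mathcal P$, and $p,p'\in\mathcal P$ have different modes, then $f$ is not affine on the segment $[p,p']$.*
3. *If $f$ is affine on each of a family of segments that contain $p\in\Delta^\circ$ in their relative interiors, then it is affine on their convex hull.*

*Proof.* For item 1, let $H_n(q)=\min_u\{\langle q,L(u)\rangle+|u|^2/n\}$, and let $u_n$ attain the minimum for $q=p$. There are subgradients $g_j\in\partial L_j(u_n)$ with $\sum_jp_jg_j+2u_n/n=0$. Choose a subspace
$$K_n\subseteq\Big\{\delta\in Z:\sum_j\delta_jg_j=0\Big\}$$
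of dimension $\max\{k-1-d,0\}$. The same $u_n$ attains the minimum for every $q\in(p+K_n)\cap\Delta$, so $H_n$ is affine there.

The concave functions $H_n$ converge pointwise to $\underline L$, hence uniformly on compact subsets of $\Delta^\circ$. Any subsequential limit $K$ of the $K_n$ therefore has the required property.

For item 2, suppose that $f$ is affine on $[p,p']$, and take a minimizing sequence $u_n$ for the midpoint. The excess risks of $u_n$ at $p$ and at $p'$ are nonnegative, and their average tends to zero. By calibration, $\psi(u_n)$ eventually equals both modes, a contradiction.

For item 3, subtract from $f$ an affine minorant that touches it at $p$. The difference is convex, nonnegative, and zero on each segment. So it is zero on their convex hull. ∎

### 3.2 Tied labels

For $p\in\Delta^\circ$, define
$$E(p)=\{z\in Z:\ \|z\|_\infty=1,\ f\text{ is affine on }(p+\mathbb Rz)\cap\Delta^\circ\}.$$
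By continuity of $f$, the map $E$ has a closed graph over $\Delta^\circ$. That is, if $p^n\to p\in\Delta^\circ$, $z^n\in E(p^n)$ and $z^n\to z$, then $z\in E(p)$.

Let $U_0=\{p\in\Delta^\circ:p_j>1/k\text{ for all }j\le k-1\}$. For $J\subseteq[k-2]$, put
$$T_J=\Big\{p\in U_0:\ p_j=\tfrac1{k-1}\text{ for }j\in J,\quad p_j<\tfrac1{k-1}\text{ for }j\notin J\Big\}.$$
The set $T_{[k-2]}$ is nonempty: take $p_{k-1}\in(\frac1k,\frac1{k-1})$ and $p_k=\frac1{k-1}-p_{k-1}$.

**Lemma 3.3.** *Let $L$ be calibrated on $\Omega$, and let $p\in T_J$ with $|J|\ge2$. Then some nonzero $w\in\mathbb R^k$ supported on $J$ is orthogonal to $E(p)$.*

*Proof.* Otherwise $V=\operatorname{span}E(p)$ projects onto $\mathbb R^J$. For each $i\in J$, choose $z^i\in V$ equal to $1$ at $i$ and to $-1$ on $J\setminus\{i\}$. For small $\tau>0$, Proposition 2.2(2) shows that $p+\tau z^i$ lies in $\Omega$ and has mode $i$. By Lemma 3.2(3), $f$ is affine on a neighborhood of $p$ in $p+V$. Since $|J|\ge 2$, this contradicts Lemma 3.2(2). ∎

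### 3.3 Proof of Theorem 3.1

For the upper bound, $L^{WW}$ depends only on differences of scores, so we may fix $v_k=0$. Let $p\in\Omega$ have mode $i$. On each half-space $\{v_j\ge v_i\}$ with $j\ne i$, the nonnegative polyhedral risk attains its infimum. By the definition of $\Omega$, this infimum exceeds the global minimum. Hence the argmax link is calibrated on $\Omega$, however ties are broken.

For the lower bound, let $k\ge4$ and let $L$ be calibrated on $\Omega$. We release the tied labels one at a time. Start with $J_1=[k-2]$ and $p^1\in T_{J_1}$.

For $s=1,\dots,k-3$, suppose that $p^s\in T_{J_s}\cap U_{s-1}$, where $|J_s|=k-1-s$. Take $w^s$ from Lemma 3.3. Scale it, and choose $j_s\in J_s$, so that $\|w^s\|_\infty=|w^s_{j_s}|=1$. By the closed graph property and compactness, $p^s$ has an open neighborhood $U_s\subseteq U_{s-1}$ such that
$$|\langle w^s,z\rangle|\le2^{-k}\qquad\text{for all }q\in U_s,\ z\in E(q).\tag{3}$$
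Put $J_{s+1}=J_s\setminus\{j_s\}$. Moving a little mass from label $j_s$ to label $k$ gives a point $p^{s+1}\in T_{J_{s+1}}\cap U_s$.

Now suppose that $d<k-3$, and fix $q\in U_{k-3}$. The vectors of $Z$ supported on $\{j_1,\dots,j_{k-3},k\}$ form a space of dimension $k-3$. By Lemma 3.2(1), this space contains some $z\in E(q)$. Since $w^s$ vanishes at $j_1,\dots,j_{s-1}$ and at $k$, (3) gives
$$|z_{j_s}|\le2^{-k}+\sum_{r>s}|z_{j_r}|\qquad(1\le s\le k-3).$$
Downward induction yields $\sum_s|z_{j_s}|\le(2^{k-3}-1)2^{-k}<1$. The entries of $z$ sum to zero, so $|z_k|<1$ too. This contradicts $\|z\|_\infty=1$. ∎

## 4 Massive label noise

By Proposition 2.2, matching the WW-hinge loss near the uniform distribution means being calibrated on $\mathcal D$ there.

**Theorem 4.1.** *Let $U$ be any neighborhood of $\pi$ in $\Delta$, possibly $\Delta$ itself. Then*
$$\dim_{\rm poly}(\mathcal D\cap U)=\lceil\log_2k\rceil,\qquad \dim_{\rm cvx}(\mathcal D\cap U)=(1+o(1))\frac{\log k}{\log\log k},$$
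*where the $o(1)$ term tends to zero as $k\to\infty$, uniformly in $U$. For small $U$, the same holds for $\Omega\cap U$.*

A single flat cannot give these lower bounds. Every $p$ has an entry $p_i\ge1/k$, and all points of $\mathcal D$ on the hyperplane $\{q:q_i=p_i\}$ have mode $i$.

### 4.1 Polyhedral surrogates

*Proof of the first equality in Theorem 4.1.* For the upper bound we use a centered variant of the binary encoding in [4]. Let $d=\lceil\log_2k\rceil$. Choose distinct $x_1,\dots,x_k\in\{-1,1\}^d$, with average $\bar x$, and set
$$L_j(u)=2d-\langle x_j-\bar x,u\rangle+3\sum_{s=1}^d\max\{0,|u_s|-1\}\ \ge 0.$$
Let $p=\pi+\delta\in\mathcal D$ have mode $i$. The linear term of the risk is $-\langle m,u\rangle$, where $m=\sum_{j\ne i}|\delta_j|(x_i-x_j)$. Since $k>2^{d-1}$, no coordinate is constant over the $x_j$. Thus $0<m_sx_{i,s}\le2$ for every $s$, and $x_i$ is the unique minimizer. Lemma 1.2 applies with the link that returns the index of the nearest $x_j$.

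Conversely, let $L$ be polyhedral of dimension $d$ and calibrated on $\mathcal D\cap U$. The set $L(\mathbb R^d)+\mathbb R^k_+$ is a polyhedron, so $\underline L$ is a minimum of finitely many linear functions on $\Delta$. For small $\delta\in Z$ we therefore have $f(\pi+\delta)=f(\pi)+s(\delta)$, with $s$ sublinear.

By Lemma 3.2(1), $s$ is linear on a subspace $K$ of codimension at most $d$. For $z\in K$,
$$s(\delta+z)\le s(\delta)+s(z)\le s(\delta+z)+s(-z)+s(z)=s(\delta+z).$$
So $s$ is affine on every coset of $K$. By Lemma 3.2(2), $K\ne Z$.

Let $x_j$ now be the image of $a_j$ in $Z/K$, and let $P$ be the convex hull of the $x_j$. It has nonempty interior. Suppose that the interiors of $x_i+P$ and $x_j+P$ meet for some $i\ne j$. Then there are $q,q'\in\Delta^\circ$ with $(e_i-q)-(e_j-q')\in K$. For small $\tau>0$, the points $\pi+\tau(e_i-q)$ and $\pi+\tau(e_j-q')$ lie in $\mathcal D\cap U$ and contradict Lemma 3.2(2).

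Hence $2P$ contains $k$ translates of $P$ with disjoint interiors. Comparing volumes, as in [12], gives $k\le2^d$. ∎

### 4.2 Adaptive sketches

Near $\pi$, a polyhedral surrogate acts like $d$ fixed linear measurements of $p-\pi$. We show that a general convex surrogate can choose each measurement using the outcomes of the earlier ones.

Let $Q$ be the set of $\delta\in Z$ with exactly one positive entry, and call the index of that entry the *label* of $\delta$. The vectors with a given label, together with $0$, form a closed cone. Note that $\mathcal D\subseteq\pi+Q$.

**Definition 4.2.** An *adaptive sketch* of dimension $d=d_0+\dots+d_n$, with $d_0\ge2$, consists of

- a matrix $W_0\in\mathbb R^{d_0\times k}$ with $W_0\delta\ne0$ for all $\delta\in Q$, and
- for $1\le t\le n$, a continuous map $W_t:\mathbb R^{d_0+\dots+d_{t-1}}\setminus\{0\}\to\mathbb R^{d_t\times k}$ that is invariant under positive scaling.

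The *transcript* of $\delta\in Q$ is $y=(y_0,\dots,y_n)$, where $y_0=W_0\delta$ and $y_t=W_t(y_{<t})\delta$. The sketch is *separating* if vectors with different labels have different transcripts.

**Theorem 4.3.** *If there is a separating adaptive sketch of dimension $d$, then $\dim_{\rm cvx}(\mathcal D)\le d$.*

*Sketch of proof.* Give each round a square loss, with weight $(\varepsilon|y_0|)^{2t}$ in round $t$. The curvature of the earlier rounds then absorbs the nonconvexity of the later ones, uniformly as $y_0\to0$. The minimizer is an approximate transcript. The full proof is in Appendix B.1.

**Theorem 4.4.** *There are separating adaptive sketches of dimension at most $(1+o(1))\log k/\log\log k$.*

*Sketch of proof.* Assign to each label a sequence of unit vectors. Each round measures a weighted sum of the current vectors, and then lowers the weights of the labels that disagree with the outcome. Noise can distort a round only by losing weight itself. The total distortion is therefore small, and a code corrects it. The full proof is in Appendix B.2.

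### 4.3 A matching lower bound

**Theorem 4.5.** *If a convex surrogate of dimension $d$ is calibrated on $\mathcal D\cap U$ for some neighborhood $U$ of $\pi$, then $k<2(6d+4)^d$.*

*Sketch of proof.* From the inner risk we extract linear measurements one at a time. An adversary answers each of them so that two labels remain possible, which forces another measurement. After $d+1$ measurements we reach a point that lies on no flat of codimension $d$. The full proof is in Appendix B.3.

Theorem 4.5 gives $d\log(6d+4)>\log(k/2)$, and hence $d\ge(1-o(1))\log k/\log\log k$. With Theorems 4.3 and 4.4, this completes the proof of Theorem 4.1.

## 5 The majority and SLN conditions

The conditions verified in [5] need far fewer dimensions than $\Omega$ or $\mathcal D$.

**Theorem 5.1.** *For every $k\ge3$, we have $\dim_{\rm cvx}(\mathcal M)=1$ and $\dim_{\rm cvx}(\mathcal M\cup\mathcal N)=2$.*

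The first equality is the classical fact that a majority determines the median.

*Proof.* Take distinct points $x_j$ and let $L_j(u)=|u-x_j|$, with the nearest-point link. The triangle inequality gives
$$\langle p,L(u)-L(x_i)\rangle\ge(2p_i-1)|u-x_i|.$$
By Lemma 1.2, $L$ is calibrated on $\mathcal M$ in any dimension.

Now let the $x_j$ be the vertices of a regular $k$-gon on the unit circle, and let $p=\pi+\tau a_i\in\mathcal N$. The risk is coercive, and it is strictly convex because the $x_j$ are not collinear. By symmetry, its unique minimizer is $sx_i$ for some real $s$. The derivative at the origin in direction $x_i$ is $-\tau$, so $s>0$. Lemma 1.2 applies again.

Finally, suppose that a surrogate with $d=1$ is calibrated on $\mathcal M\cup\mathcal N$. By Lemma 3.2(1), each $p\in\Delta^\circ$ lies on a hyperplane $H(p)$ of $\pi+Z$ such that $f$ is affine on $H(p)\cap\Delta^\circ$. Only one such hyperplane $\pi+K$ passes through $\pi$. Otherwise $f$ would be affine near $\pi$ by Lemma 3.2(3), contradicting Lemma 3.2(2). By continuity of $f$, it follows that $H(p)\to\pi+K$ as $p\to\pi$.

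If some $a_j$ lies in $K$, then $\pi+K$ meets the open set $\{q\in\Delta^\circ:q_j>1/2\}$. So does $H(\pi+\tau a_i)$, for $i\ne j$ and small $\tau>0$. Otherwise, two vectors $a_i$ and $a_j$ lie strictly on the same side of $K$. Then for small $\tau>0$, the hyperplane $H(\pi+\tau a_i)$ contains $\pi+\tau'a_j$ for some small $\tau'>0$. Both cases contradict Lemma 3.2(2). ∎

## 6 Conclusion and future work

Among convex surrogates that keep its consistency region, the WW-hinge loss has optimal dimension up to an additive two. Its behavior under massive label noise can be reproduced in $\lceil\log_2k\rceil$ dimensions by a polyhedral loss, and in about $\log k/\log\log k$ dimensions by a convex one. Both numbers are optimal, the second to first order.

We have not determined which of $k-3$, $k-2$ and $k-1$ equals $\dim_{\rm cvx}(\Omega)$. Also, the surrogate of Theorem 4.3 is badly conditioned, and we prove no regret rate for it. It would be useful to know what rates are possible below dimension $\log_2k$.

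# Appendices

## A Organization of contents

Appendices B.1, B.2 and B.3 prove Theorems 4.3, 4.4 and 4.5, respectively. The proofs are independent, and auxiliary notation is local to each.

## B Massive label noise

### B.1 Proof of Theorem 4.3

We regard $W_0$ as a constant map. Call $y$ a *$\kappa$-transcript* of $\delta\in Q$ if $y_0\ne0$ and
$$|y_t-W_t(y_{<t})\delta|\le\kappa|\delta|\qquad(0\le t\le n).$$

**Lemma B.1.** *For a separating sketch, there is $\kappa>0$ such that vectors with different labels have no common $\kappa$-transcript.*

*Proof.* By compactness, the maps $W_t$ are bounded, and $|W_0\delta|\ge c|\delta|$ on $Q$ for some $c>0$. Suppose that there are counterexamples $(y,\delta,\delta')$ with $\kappa\to0$. Scale each triple so that $|y_0|=1$. Then $|\delta|$ and $|\delta'|$ stay bounded and bounded away from zero, and $y$ stays bounded. Pass to a convergent subsequence along which both labels are fixed. The limit is an exact common transcript of two vectors with different labels, a contradiction. ∎

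Fix this $\kappa$. Set $\psi(y)=i$ if $y$ is a $\kappa$-transcript of a vector with label $i$, and define $\psi$ arbitrarily elsewhere.

**The loss.** Let $V_0=W_0$. For $t\ge1$, approximate $W_t$ on the unit sphere by a smooth map $V_t$, within $\kappa/4$ in operator norm. Extend $V_t$ by scale invariance. Its derivatives of order $r\le2$ are $O(|y_{<t}|^{-r})$, and hence $O(|y_0|^{-r})$.

Let $R=1+\max_t\sup\|V_t\|$ and $B=\{y:|y_t|\le R\text{ for all }t\}$. For $0<\varepsilon\le1/R$, write $\rho=\varepsilon|y_0|$, so that $\rho\le1$ on $B$. Define on $B$
$$\Phi_j(y)=\sum_{t=0}^n\rho^{2t}\Big(\tfrac12|y_t|^2-\langle y_t,V_t(y_{<t})a_j\rangle\Big).$$
Here $\rho^0=1$, and the terms with $t\ge1$ are zero when $y_0=0$. The function $\Phi_j$ is continuous. Implied constants below do not depend on $\varepsilon$, $y$ or $p$.

**Convexity.** Let $y_0\neq0$. In the $t$-th summand, each derivative in $y_{<t}$ falls on $\rho^{2t}$ or on $V_t$, and costs a factor $O(1/|y_0|)$. So the second derivative of this summand in a direction $h$ is
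$$\rho^{2t}|h_t|^2+O\Big(\frac{\rho^{2t}}{|y_0|}\sum_{s<t}|h_t||h_s|\Big)+O\Big(\frac{\rho^{2t}}{|y_0|^2}\sum_{s,s'<t}|h_s||h_{s'}|\Big).$$
For $s<t$ we have $\rho^t/|y_0|=\varepsilon\rho^{t-1}\le\varepsilon\rho^s$. Summing over $t$ gives
$$h^\top\nabla^2\Phi_j(y)\,h\ge(1-O(\varepsilon))\sum_t\rho^{2t}|h_t|^2 .$$
For small $\varepsilon$, the Hessian is therefore positive definite wherever $y_0\ne0$. The gradient is bounded there as well.

Since $d_0\ge2$, every segment in $B$ is a limit of segments in $B$ that avoid $\{y_0=0\}$. Thus each $\Phi_j$ is convex and Lipschitz on $B$, say with constant $C$. Define
$$L_j(u)=\min_{y\in B}\{\Phi_j(y)+C|u-y|\}-\min_B\Phi_j .$$
This function is convex and nonnegative on $\mathbb R^d$. On $B$ it differs from $\Phi_j$ by a constant.

**The minimizer.** Let $p=\pi+\delta\in\mathcal D$ and $\Phi=\sum_jp_j\Phi_j$. We have $\sum_jp_ja_j=\delta$ and $|\delta|\le1$. The derivative bounds above give
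$$\nabla_{y_t}\Phi=\rho^{2t}\big(y_t-V_t(y_{<t})\delta+O(\varepsilon^2|y_0|)\big).\tag{4}$$
For $t=0$ this also holds at $y_0=0$, because the later summands are $O(|y_0|^2)$.

Let $y$ minimize $\Phi$ on $B$, with $\varepsilon$ small. If $|y_0|=R$, then (4) gives $\langle y_0,\nabla_{y_0}\Phi\rangle\ge R(1-O(\varepsilon^2))>0$, and shrinking $y_0$ lowers $\Phi$. So $|y_0|<R$ and $\nabla_{y_0}\Phi=0$. Since $V_0\delta\ne0$, it follows that $y_0\ne0$ and $|y_0|=O(|\delta|)$.

Now $\rho>0$, and the same argument gives $|y_t|<R$ and $\nabla_{y_t}\Phi=0$ for every $t$. Hence
$$|y_t-V_t(y_{<t})\delta|=O(\varepsilon^2|\delta|)\qquad(0\le t\le n).$$
For $\varepsilon$ small enough, independently of $p$, the point $y$ is a $(\kappa/2)$-transcript of $\delta$. All nearby points are then $\kappa$-transcripts of $\delta$, and $\psi$ maps them to the mode of $p$.

Finally, $y$ is interior to $B$ and the Hessian there is positive definite. So $y$ is the unique global minimizer of the convex function $\langle p,L(\cdot)\rangle$. Lemma 1.2 completes the proof. ∎

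### B.2 Proof of Theorem 4.4

**Lemma B.2.** *For integers $r,n\ge1$ and any $\tau>0$, there are at least $(n/(e\tau))^{rn}$ points of $(\mathbb S^r)^n$ such that any two satisfy $\sum_t|x_t-x'_t|\ge\tau$.*

*Proof.* Give $(\mathbb R^r)^n$ the norm $\|x\|=\sum_t|x_t|$, and let $\omega$ be the volume of the Euclidean unit ball of $\mathbb R^r$. Integrating $e^{-\|x\|}$ shows that the unit ball of $\|\cdot\|$ has volume
$$\frac{(r!\,\omega)^n}{(rn)!}\le\omega^n(e/n)^{rn}.$$
Take a maximal $\tau$-separated subset of the product of $n$ Euclidean unit balls. The balls of radius $\tau$ around its points cover that product, so it has at least $(n/(e\tau))^{rn}$ points. Lifting each factor to the upper hemisphere of $\mathbb S^r$ does not decrease distances. ∎

Let $r_0,r,n$ be positive integers. Put $\sigma=k^{-1/r_0}/e$ and $b=\log(6/\sigma^2)$, and assume that
$$\big(n/(3eb)\big)^{rn}\ge k.\tag{5}$$
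Applying Lemma B.2 twice, choose $x_{0,j}\in\mathbb S^{r_0}$ and $x_{1,j},\dots,x_{n,j}\in\mathbb S^r$ for each $j\in[k]$, such that for $i\neq j$,
$$|x_{0,i}-x_{0,j}|\ge\sigma,\qquad\sum_{t=1}^n|x_{t,i}-x_{t,j}|\ge3b.\tag{6}$$

**The measurements.** Write $\hat y_t=y_t/|y_t|$. For $\delta\in Q$, round $0$ sets
$$y_0=\sum_j\delta_jx_{0,j},\qquad\beta_{1,j}=2+\langle x_{0,j},\hat y_0\rangle\in[1,3].$$
Round $t=1,\dots,n$ sets
$$y_t=\sum_j\beta_{t,j}\delta_jx_{t,j},\qquad s_{t,j}=\operatorname{dist}(x_{t,j},\mathbb Ry_t)\in[0,1],\qquad\beta_{t+1,j}=(1-s_{t,j})\beta_{t,j}.$$

**Lemma B.3.** *If $\delta\in Q$ has label $i$, then every $y_t$ is nonzero, and $\sum_{t=1}^n|x_{t,i}-\hat y_t|\le\sqrt2\,b$.*

*Proof.* Since $\sum_{j\ne i}|\delta_j|=\delta_i$,
$$\langle y_0,x_{0,i}\rangle=\sum_{j\ne i}|\delta_j|\,(1-\langle x_{0,j},x_{0,i}\rangle)\ge\sigma^2\delta_i/2 .$$
Put $m_t=\sum_j\beta_{t,j}\delta_j$. Then $m_1=|y_0|\ge\sigma^2\delta_i/2>0$.

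Suppose that $m_t>0$. Since $\beta_{t,j}\delta_j\le0$ for $j\ne i$, we have $\langle y_t,x_{t,i}\rangle\ge m_t>0$. In particular, $y_t\ne0$. Project the equation defining $y_t$ onto $y_t^\perp$ and apply the triangle inequality. This gives
$$\beta_{t,i}\delta_i\,s_{t,i}\le\sum_{j\ne i}\beta_{t,j}|\delta_j|\,s_{t,j},$$
which says that $m_{t+1}\ge m_t$. By induction,
$$\sigma^2\delta_i/2\le m_{n+1}\le\beta_{n+1,i}\delta_i\le3\delta_i\exp\Big(-\sum_{t=1}^ns_{t,i}\Big).$$
Thus $\sum_ts_{t,i}\le b$. The angle $\theta$ between $x_{t,i}$ and $y_t$ is acute, so
$$|x_{t,i}-\hat y_t|=2\sin(\theta/2)\le\sqrt2\sin\theta=\sqrt2\,s_{t,i}.$$
Summing over $t$ proves the lemma. ∎

Since $2\sqrt2<3$, Lemma B.3 and (6) show that vectors with different labels have different transcripts.

For $t\ge1$, the matrix $W_t$ with columns $\beta_{t,j}x_{t,j}$ is a continuous, scale-invariant function of $y_{<t}$ wherever all blocks of $y_{<t}$ are nonzero. The points $y_{<t}/|y_{<t}|$ that arise from $Q$ form a compact subset of this domain, because the unit vectors of $Q$ form a compact set. Extend $W_t$ from this subset to the unit sphere by Tietze's theorem, and then by scale invariance. The result is a separating adaptive sketch of dimension $r_0+1+n(r+1)$.

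**The parameters.** Fix $\gamma>0$ and write $\lambda=\log\log k$. Choose
$$r_0=\lceil\lambda^{-2}\log k\rceil,\qquad r=\lceil\lambda\rceil,\qquad n=\lceil(1+\gamma)\lambda^{-2}\log k\rceil .$$
Then $b\le4+2\lambda^2$, so $\log(n/(3eb))=(1-o(1))\lambda$. Hence (5) holds for large $k$. The dimension is $(1+\gamma+o(1))\log k/\lambda$, and $\gamma>0$ was arbitrary. ∎

### B.3 Proof of Theorem 4.5

Let $B=\{\delta\in Z:|\delta|\le4\}$. A *configuration* is a family $(\delta^i)_{i\in I}$ of points of $B$, with $I\subseteq[k]$ and $|I|\ge2$, such that $\delta^i_j\le-1/k$ for all $j\in[k]\setminus\{i\}$.

**Lemma B.4.** *Let $k\ge2(6d+4)^d$. An adversary can start from a configuration $\mathcal C_0$ and, on receiving vectors $w_1,\dots,w_d$ one at a time, reply with configurations $\mathcal C_1,\dots,\mathcal C_d$ such that $\mathcal C_t$ lies in the affine hull of $\mathcal C_{t-1}$ and $\langle w_t,\cdot\rangle$ is constant on $\mathcal C_t$.*

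*Proof.* Let $\eta=1/(2d)$ and write $\delta^i=\mu^i-\pi$. Start with $I=[k]$ and $\mu^i=e_i$.

Given $w$, choose distinct $i_-,i_+\in I$ at which $\langle w,\mu^i\rangle$ takes its least value $z_-$ and its greatest value $z_+$. Write $\langle w,\mu^i\rangle=z_-+s_i(z_+-z_-)$ with $s_i\in[0,1]$.

The interval $[0,1+\eta]$ is a union of $6d+3$ intervals of length $\eta/3$. One of them, say $[c,c+\eta/3]$, contains $(1+\eta)s_i$ for all $i$ in a set $I'\subseteq I\setminus\{i_-,i_+\}$ with $|I'|\ge(|I|-2)/(6d+3)$. Replace $I$ by $I'$. For $i\in I'$, replace $\mu^i$ by
$$(1+\eta)\mu^i-\eta\big(\theta_i\mu^{i_+}+(1-\theta_i)\mu^{i_-}\big),\qquad\theta_i=\frac13+\frac{(1+\eta)s_i-c}{\eta}\in\Big[\frac13,\frac23\Big].$$
This is an affine combination. Its inner product with $w$ is $z_-+(c-\eta/3)(z_+-z_-)$, which does not depend on $i$. By induction, $|I|\ge2(6d+4)^{d-t}$ after $t$ steps.

It remains to check the entries. After $t$ steps, surviving labels $i\ne j$ satisfy $\mu^i_i=(1+\eta)^t<2$ and $\mu^i_j=0$. Suppose that $j$ is discarded at step $t$.

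- If $j\notin\{i_-,i_+\}$, then the $j$-th entries of the surviving vectors remain zero from then on.
- If $j\in\{i_-,i_+\}$, then after step $t$ these entries all lie within $h/3$ of $-h$, where $h=\eta(1+\eta)^{t-1}/2$. Each later step multiplies their largest distance from $-h$ by at most $1+2\eta$. Since $(1+2\eta)^d<3$, they remain negative.

Hence $\delta^i_j\le-1/k$ for $j\ne i$. Also $\delta^i\in Z$, so $|\delta^i|\le\|\delta^i\|_1=2\delta^i_i<4$. ∎

*Proof of Theorem 4.5.* Suppose that $k\ge2(6d+4)^d$. Put
$$\Lambda=2k(d+1),\qquad R=(16d+25)(1+8\Lambda)^{d+1},\qquad X=\{x\in Z:|x|\le R+5\}.$$
Choose $\varepsilon>0$ with $\pi+\varepsilon X\subseteq U\cap\Delta^\circ$, and define $F(x)=f(\pi+\varepsilon x)$ on $X$.

We construct orthonormal vectors $w_1,\dots,w_{d+1}\in Z$, and pass the first $d$ of them to the adversary of Lemma B.4. Let $y_s$ be the value of $\langle w_s,\cdot\rangle$ on $\mathcal C_s$, and put
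$$N_t=\operatorname{span}(w_1,\dots,w_t),\qquad A_t=\{x\in Z:\langle w_s,x\rangle=y_s\text{ for all }s\le t\}.$$
Then $\mathcal C_t\subseteq A_t\cap B$. At stage $t$, a *lift* of $b\in A_t$ is a point of $(b+N_t)\cap X$.

We also construct functions $h_0,\dots,h_d\ge0$ on $X$, each equal to $F$ minus an affine function, and numbers $\lambda_0,\dots,\lambda_d\ge0$. These define the nonnegative continuous convex functions
$$g_t=\sum_{s<t}\lambda_sh_s+\Lambda\sum_{s=1}^t|\langle w_s,\cdot\rangle-y_s|,\qquad G_t=g_t+\lambda_th_t .$$
The induction hypothesis is
$$\text{every }b\in A_t\cap B\text{ has a lift }x\text{ with }g_t(x)\le t.\tag{7}$$
It holds for $t=0$, since $g_0=0$. Note that $g_t\ge\Lambda\operatorname{dist}(\cdot,A_t)$. So for any lift $x$ of $b$,
$$g_t(x)\le d+1\quad\Longrightarrow\quad|x-b|\le1/(2k).\tag{8}$$

**Choosing $h_t$ and $\lambda_t$.** Let $t\le d$ and assume (7). Pick $b_0\in A_t\cap B$ and a lift $x_0$ with $g_t(x_0)\le t$. Let $h_t$ be $F$ minus an affine minorant that touches it at $x_0$. For $\lambda\ge0$ and $b\in A_t$, define
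$$\phi_\lambda(b)=\min\{g_t(x)+\lambda h_t(x):x\text{ is a lift of }b\},$$
with value $+\infty$ if $b$ has no lift. This function is convex on $A_t$ and finite on a relative neighborhood of $A_t\cap B$. So it is continuous and has subgradients at the points of $A_t\cap B$.

Let $m(\lambda)=\max_{A_t\cap B}\phi_\lambda$. Then $m$ is continuous, since $h_t$ is bounded, and $m(0)\le t$.

We claim that $m(\lambda)>t+1$ for some $\lambda$. Otherwise, letting $\lambda\to\infty$ and using compactness, every $b\in A_t\cap B$ has a lift with $h_t=0$ and $g_t\le t+1$. Take such lifts $x^i$ and $x^{i'}$ of two points $\delta^i$ and $\delta^{i'}$ of $\mathcal C_t$. By (8), the distributions $\pi+\varepsilon x^i$ and $\pi+\varepsilon x^{i'}$ lie in $\mathcal D\cap U$ and have modes $i\ne i'$. The nonnegative convex function $h_t$ vanishes on $[x^i,x^{i'}]$, so $F$ is affine there. This contradicts Lemma 3.2(2) and proves the claim.

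We may therefore choose $\lambda_t$ with $m(\lambda_t)=t+1$.

**Choosing $w_{t+1}$.** Let $b^*$ maximize $\phi=\phi_{\lambda_t}$ on $A_t\cap B$, and let $v\in Z\cap N_t^\perp$ be a subgradient of $\phi$ at $b^*$. Since $h_t(x_0)=0$, we have $\phi(b_0)\le t$. Thus $\langle v,b^*-b_0\rangle\ge1$, and $|v|\ge1/8$. Set $w_{t+1}=v/|v|$.

Every $x\in X$ is a lift of its orthogonal projection onto $A_t$. Hence $G_t(x)\ge t+1+\langle v,x-b^*\rangle$, which implies
$$\langle w_{t+1},x\rangle\le4+8G_t(x)\qquad\text{for all }x\in X.\tag{9}$$

If $t<d$, the adversary now supplies $\mathcal C_{t+1}$ and $y_{t+1}$. For each $b\in A_{t+1}\cap B$, there is $x\in(b+N_t)\cap X$ with $G_t(x)\le t+1$. Since $w_{t+1}\perp N_t$, we have $\langle w_{t+1},x\rangle=y_{t+1}$, and so $g_{t+1}(x)=G_t(x)$. This proves (7) for $t+1$.

**The contradiction.** At stage $d$, take a lift $x$ of a point of $A_d\cap B$ with $G_d(x)\le d+1$. By (8), $|x|\le5$. The space $N_{d+1}$ has dimension $d+1$. By Lemma 3.2(1), it contains a unit vector $z$ such that $F$ is affine on $[x-Rz,x+Rz]\subseteq X$.

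Each $h_s$ is affine and nonnegative on this segment. Its values at the endpoints are therefore at most $2h_s(x)$. Put $\sigma_t=R\sum_{s=1}^t|\langle w_s,z\rangle|$. For $0\le t\le d$, we obtain
$$G_t(x\pm Rz)\le2G_t(x)+\Lambda\sigma_t\le2(d+1)+\Lambda\sigma_t .$$
Applying (9) at both endpoints gives $R|\langle w_{t+1},z\rangle|\le9+16(d+1)+8\Lambda\sigma_t$, that is,
$$\sigma_{t+1}\le(1+8\Lambda)\sigma_t+16d+25 .$$
Since $\sigma_0=0$, it follows that $\sigma_{d+1}<(16d+25)(1+8\Lambda)^{d+1}=R$. But $z$ is a unit vector in the span of the orthonormal vectors $w_1,\dots,w_{d+1}$, so $\sigma_{d+1}\ge R$. This contradiction proves the theorem. ∎
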